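# Sharp thresholds for the existence of maximum likelihood in ultra high dimensional additive logistic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection theory for generalised additive models expands the components in B-splines and compares maximised likelihoods over submodels. For a binary response these maxima need not be attained. We find the sample size at which the maximum likelihood estimator exists simultaneously in all models with $q$ out of $p$ components, where $p$ may be exponentially large. It is the larger of two thresholds. Below the first, a single B-spline separates the data. Below the second, a model found by search classifies every observation correctly. The second threshold has a variational formula, which moves from a constant of Candès–Sur type to a probit risk as $\log p$ overtakes the number of knots. The constants are exact outside one transitional regime, where we determine the order and show that the constant changes.

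## 1 Introduction

This work determines how many components an additive logistic model can carry before its maximum likelihood estimator (MLE) ceases to exist. For a response $Y\in\{-1,1\}$, the model is

$$
\operatorname{logit}P(Y=1\mid X)=\sum_{j=1}^p f_j(X_j).
$$

In the ultra high dimensional setting $\log p$ may grow like a power of the sample size $n$, and most $f_j$ vanish.

Stone (1986) studied spline likelihood estimation for fixed $p$. Huang, Horowitz and Wei (2010) treated selection under the identity link. Yang and Maiti (2020) considered general links and extended the generalised information criterion (GIC) of Fan and Tang (2013). Their analysis of the GIC uses the unpenalised MLE in every model with at most $q$ components. With $m$ basis functions per component, they address estimability by counting parameters: $qm=o(n)$ in the theory and $qm\le n$ in the computations. We ask what the correct condition is.

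Existence of the MLE is a question of whether the data can be separated (Albert and Anderson, 1984). For one model with fair coin labels and a design in general position, Cover (1965) found the threshold of two observations per parameter. Candès and Sur (2020) found the threshold with signal for Gaussian covariates, and Tang and Ye (2020) extended it to elliptical covariates. Montanari, Ruan, Saeed and Sohn (2023) proved universality of separability for random features and for independent sub-Gaussian features. Chardon, Lerasle and Mourtada (2024) gave finite sample conditions. Separation with an optimised subset of the inputs was studied by the replica method in Bouten et al. (1990).

The rigorous results concern a single model, and they do not cover spline designs, whose standardised entries have kurtosis of order $m$. To our knowledge, no sharp threshold was known for additive models, with or without a search over submodels.

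In this paper we obtain both. The main difficulty arises when the number of submodels is exponential in $n$. Each model then separates the data with exponentially small probability, the models overlap, and their union is not convex. We compute the exponent and prove that the union bound over models is sharp.

Section 2 specifies the model and Section 3 states the results. Section 4 applies them to tuning, Section 5 evaluates the constants in a special case, and Section 6 discusses limitations. Quoted results and proofs are in the appendices.

## 2 Model

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)\in[0,1]^p\times\{-1,1\}$. Fix a spline order $l\ge1$, so that $l=4$ gives cubic splines. Let $B_1,\dots,B_m$, with $m=K+l-1$, be the B-splines on $K$ equal intervals, with simple interior knots and $\sum_kB_k=1$.

For $A\subset\{1,\dots,p\}$, let $\mathcal G_A$ be the space of functions $\sum_{j\in A}\sum_k\beta_{jk}B_k(x_j)$. The MLE of model $A$ maximises

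$$
-\sum_{i=1}^n\log\{1+e^{-Y_ih(X_i)}\},\qquad h\in\mathcal G_A .
$$

A nonzero function $h$ *separates* if $Y_ih(X_i)\ge0$ for all $i$. It separates *completely* if all the inequalities are strict. If no member of $\mathcal G_A$ separates, the MLE exists and is unique. If a separating member is nonzero at some observation, there is no maximiser.

### *Notations*

The integers $p$, $K$ and $1\le q\le p$ depend on $n\to\infty$. We write "whp" for "with probability tending to one" and $P_n$ for the sample average. The variable $Z$ is standard normal and independent of everything else, and $\Phi$ is its distribution function. We put $x_\pm=\max(\pm x,0)$, coordinatewise for vectors. The norm $\|\cdot\|$ is Euclidean for vectors and $L^2$ for functions. In $P(h\ne0)$ the probability is over a fresh $X$. The constants $c,C>0$ may change from line to line.

### *Assumptions*

**Assumption 1** (On the design). $X$ is uniform on $[0,1]^p$.

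**Assumption 2** (On the response). For a fixed set $T=\{1,\dots,s\}$ with $s\ge1$, $P(Y=1\mid X)$ is a fixed continuous function of $X_T$ with values in $(0,1)$.

**Assumption 3** (On the knots). $K\ge\log n$.

**Assumption 4** (On the model size). At least one of $q/K$, $K/q$ and $\log(p/q)/K$ tends to zero.

Covariates outside $T$ are called *null*. Assumption 2 allows the additive logistic model to be misspecified. Assumption 3 covers the usual choice $K\asymp n^{1/(2d+1)}$ for smoothness $d$. Assumption 4 excludes, along subsequences, only the regime $q\asymp K\lesssim\log(p/q)$. Assumptions 1–3 are in force throughout, and $\epsilon\in(0,1)$ is fixed.

## 3 Methodology & Theoretical Properties

We treat separating functions in two steps, according to the size of their support.

### 3.1 *First step: local separation*

Put

$$
\pi_1=\min_{j\in T,\,x,\,y}P(Y=y\mid X_j=x),\qquad \pi_2=\min_yP(Y=y),
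$$

and

$$
n_{\rm loc}=K\max\left\{\frac{\log K}{l\pi_1},\ \frac{\log(pK)}{l\pi_2},\ \frac{\log p}{\pi_2}\right\}.
$$

**Theorem 3.1.**

(i) If $n\le(1-\epsilon)n_{\rm loc}$, then whp some function $\pm B_k(x_j)$ separates and is nonzero at an observation.

(ii) If $n\ge(1+\epsilon)n_{\rm loc}$, there is $c_0>0$ such that whp every separating $h\in\mathcal G_{\{1,\dots,p\}}$ has $P(h\ne0)>c_0$.

The three terms come from interior B-splines of covariates in $T$, interior B-splines of null covariates, and boundary B-splines of null covariates.

### 3.2 *Second step: global separation*

For $\lambda\ge0$ define

$$
\theta(\lambda)=\tfrac12\log(1+\lambda),\qquad
\psi_\lambda(a)=-\log E\,e^{-\lambda(Z-a)_+^2/2},\qquad
R(\lambda)=\inf_uE\,\psi_\lambda(Yu(X)).
$$

Here $u$ ranges over the square integrable additive functions of $X_T$. Set

$$
\boxed{\,n_{\rm glob}=\inf_{\lambda>0}\frac{qK\,\theta(\lambda)+q\log(p/q)}{R(\lambda)}\,}.\tag{1}
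$$

**Theorem 3.2.** Suppose that $n_{\rm loc}=O(n)$.

(i) If $n\le(1-\epsilon)n_{\rm glob}$, then whp some model with at most $q$ components separates completely.

(ii) Let $n\ge(1+\epsilon)n_{\rm glob}$, and suppose that $q\log(p/q)=o(n)$ or $K=o(q)$. For each $c_0>0$, whp every separating $h\in\bigcup_{|A|\le q}\mathcal G_A$ has $P(h\ne0)\le c_0$.

Together the two steps give the main result.

**Theorem 3.3.** Let $n^*=\max(n_{\rm loc},n_{\rm glob})$.

(i) If $n\le(1-\epsilon)n^*$, then whp some model with at most $q$ components has no MLE.

(ii) If $n\ge(1+\epsilon)n^*$ and Assumption 4 holds, then whp every such model has a unique MLE. Assumption 4 is unnecessary if $n/n^*\to\infty$.

The proofs are in Appendix B.

**Remark 3.1.** Define

$$
\kappa=\inf_uE(Z-Yu(X))_+^2,\qquad R_\infty=\inf_uE\{-\log\Phi(Yu(X))\}.
$$

Lemma B.3 gives

$$
n_{\rm glob}\sim
\begin{cases}
qK/\kappa,&\log(p/q)=o(K),\\
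q\log(p/q)/R_\infty,&K=o(\log(p/q)).
\end{cases}
$$

The constant $\kappa$ is that of Candès and Sur, with additive functions in place of affine ones. At the other end, the threshold is set by the best additive *probit* risk, even when the true and fitted links are both logistic.

**Remark 3.2.** Taking $p=q$ settles the case of a single model:

$$
n^*\sim K\max\{q/\kappa,\ \log K/(l\pi_1)\}.
$$

Thus a threshold proportional to the number of parameters takes over only when the model has about $\kappa\log K/(l\pi_1)$ components.

**Remark 3.3.** Assumption 4 cannot simply be removed. Take fair coin labels, $q/K\to\alpha\in(0,\infty)$ and $K=o(\log p)$. We show in Appendix B that whp some MLE fails to exist whenever

$$
n\le(1-\epsilon)\frac{q\log p}{\log\{2/(1+e^{-\alpha})\}} .
$$

The fraction exceeds $n^*$ by a constant factor, because its denominator is less than $\min(\alpha/2,\log2)$.

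**Remark 3.4.** Several ingredients of the proofs are borrowed. The comparison with a Gaussian design follows the finite temperature method of Montanari and Saeed (2022). The exponential moment use of Gordon's inequality follows Stojnic (2013). Correcting errors in rounds with fresh covariates goes back to Kim and Roche (1998). The truncated second moment is that of the multivariate covering lemma (El Gamal and Kim, 2011) and of sparse regression codes (Venkataramanan and Tatikonda, 2017). The main additional step is Lemma B.9. It uses rotation invariance to control all overlaps between models without computing their joint probabilities.

## 4 Tuning parameter selection

An information criterion is minimised over models up to some size. The next result gives the largest size for which the refitted MLEs are all defined.

**Corollary 4.1.** Suppose that $p\ge n$, $K/\log n\to\infty$ and $K(K+\log p)=o(n)$. Let $\hat q$ be the smallest number of components in a model without an MLE. Then

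$$
\frac{\hat q}{q^*}\to1\ \text{ in probability},\qquad
q^*=n\sup_{\lambda>0}\frac{R(\lambda)}{K\theta(\lambda)+\log p}.
$$

When $K=o(\log p)$ we have $q^*m=o(n)$, so the count $qm=o(n)$ does not by itself ensure estimability. This does not contradict the GIC theorem of Yang and Maiti, whose lemmas impose further growth conditions.

## 5 Numerical Properties

For fair coin labels, convexity shows that $u=0$ is optimal, so $R(\lambda)=\log\{2/(1+e^{-\theta(\lambda)})\}$. Optimising (1) shows that $\rho=qK/n_{\rm glob}$ is the root in $(0,1/2]$ of

$$
\log2+\rho\log\rho+(1-\rho)\log(1-\rho)=\rho\,\frac{\log(p/q)}K .
$$

The following values are computed from this equation.

| $\log(p/q)/K$ | 0 | 0.050 | 0.274 | 0.964 | 3.68 |
|---|---|---|---|---|---|
| Parameters per observation, $\rho$ | 0.5 | 0.4 | 0.3 | 0.2 | 0.1 |

The first column is Cover's threshold. A search with $\log(p/q)$ equal to 5% of $K$ already lowers the admissible number of parameters by 20%.

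## 6 Discussion

The existence of the additive logistic MLE is governed by two competing obstructions. The local one depends on the spline order and on the boundary basis functions. The global one depends on the spline space only through its dimension.

Our results assume independent uniform covariates, equally spaced knots and a fixed number of active components. Dependent designs, empirical quantile knots and a diverging active set are not covered. When $q\asymp K\lesssim\log(p/q)$, the order of the threshold is $n^*$, but its constant remains open.

## Appendix A. Results used in the proofs

Let $G\in\mathbb R^{n\times D}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^D$ have independent standard normal entries. Besides symmetrisation, contraction, Dudley's bound, bounded differences and Gaussian concentration, we use the following facts.

**(F1)** For compact subsets of the unit spheres and continuous $\Delta$, the variable $\min_x\max_y\{y^\top Gx+Z+\Delta(x,y)\}$ stochastically dominates $\min_x\max_y\{x^\top g'+y^\top g+\Delta(x,y)\}$ (Gordon, 1988).

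**(F2)** A probability measure with a log-concave density relative to the standard Gaussian satisfies $\operatorname{Var}f\le E\|\nabla f\|^2$ (Brascamp and Lieb, 1976).

**(F3)** Let $\mathcal C\subset\mathbb R^n$ be a closed convex cone that is not a subspace. There is a random $V\in\{0,\dots,n\}$ such that $\operatorname{dist}^2(g,\mathcal C)$ has the mixture law $\chi^2_V$, and

$$
P(\mathcal C\cap\operatorname{range}G\ne\{0\})\ge P(V\le D-1).
$$

These are the Steiner formula and the Crofton formula with interlacing (McCoy and Tropp, 2014; Amelunxen et al., 2014, Section 5).

**(F4)** If $\mu$ is a product measure and a random set $S$ contains each coordinate with probability $\alpha$, then $E\,{\rm KL}(\nu_S\|\mu_S)\le\alpha\,{\rm KL}(\nu\|\mu)$ for every $\nu$. This is the Han–Shearer inequality (Madiman and Tetali, 2010).

**(F5)** If $W=\sup_f\sum_if(\xi_i)$ with independent $\xi_i$ and $0\le f\le1$, then $P(W\ge t)\le(eEW/t)^t$ (Boucheron et al., 2013, Theorem 6.12).

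**(F6)** If a subset of $SO(D)$ has Haar measure $a$, its Frobenius $t$-neighbourhood has measure at least $1-Ca^{-1}e^{-cDt^2}$ (Meckes, 2019, Chapter 5).

**(F7)** If $\limsup D/n<1$, the least singular value of $G$ is below $\delta\sqrt n$ with probability at most $(C\delta)^{n-D+1}$ (Halko et al., 2011, Proposition 10.4).

**(F8)** The members of a $d$-dimensional function space, clipped at $\pm M$, have $\delta$-covering number at most $(CM/\delta)^{Cd}$ in $L^2(Q)$, for every probability $Q$ and $\delta\le M$ (van der Vaart and Wellner, 1996, Section 2.6).

**(F9)** Independent symmetric variables satisfy Lévy's inequality $P(\max_j|\xi_j|>t)\le2P(|\sum_j\xi_j|>t)$.

## Appendix B. Proofs of lemmas and theorems

We pass to subsequences freely. Put $\pi_0=\min_{x,y}P(Y=y\mid X=x)>0$.

**Lemma B.1.** For $f=\sum_k\beta_kB_k$,

$$
\int\min(f^2,1)\ge\frac cK\sum_k\min(\beta_k^2,1),\qquad
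\frac cK\sum_k\beta_k^2\le\int f^2\le\frac lK\sum_k\beta_k^2 .
$$

*Proof.* On each knot interval the active B-splines form a basis of the polynomials of degree less than $l$. After rescaling, only finitely many such bases occur. Compactness of the unit sphere and scaling show that the interval contributes at least $cK^{-1}\min(\|\beta'\|^2,1)$, where $\beta'$ collects the active coefficients. Summing gives the first bound, and applying it to $tf$ with $t\to0$ gives the second. The last follows from $f^2\le\sum_k\beta_k^2B_k$. ∎

**Lemma B.2.** Let nonnegative, nonincreasing functions $\psi^{(k)}$ converge pointwise to a finite convex function $\psi$ with $\psi(a)\ge ca_-^2-C$. Let $U$ range over the variables $\sum_{j\in T}u_j(X_j)+N$, with $u_j$ measurable and $N$ independent of $(X_T,Y)$. Then

$$
\liminf_k\inf_UE\psi^{(k)}(YU)\ge\inf_uE\psi(Yu(X)),
$$

where $u$ ranges over the square integrable additive functions of $X_T$.

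*Proof.* Take near minimisers $U^{(k)}$. Their risks are bounded and are at least $\pi_0P(|U^{(k)}|\ge t)\psi^{(k)}(-t)$, so they are tight. By symmetrisation and (F9), each summand is tight once the medians are moved into $N^{(k)}$.

Along a subsequence, the independent blocks $(X_j,u_j^{(k)}(X_j))$ and $N^{(k)}$ converge in law to independent blocks $(X_j,U_j)$ and $N$. Given these, generate $Y$ from its original conditional law given $X_T$. The convergence of $\psi^{(k)}$ is locally uniform. Assumption 2 and Fatou's lemma therefore bound $E\psi(YU)$, for $U=\sum_jU_j+N$, by the lower limit.

The growth of $\psi$ gives $U\in L^2$, so its independent summands are in $L^2$. Jensen's inequality given $(X_T,Y)$ replaces $U$ by $\sum_jE(U_j\mid X_j)+EN$. ∎

The function $\psi_\lambda$ is nonincreasing, and it is convex by Prékopa's theorem. Direct integration gives

$$
e^{-\psi_\lambda(a)}=\Phi(a)+\frac{e^{-\lambda a^2/(2+2\lambda)}}{\sqrt{1+\lambda}}\,\Phi\!\left(\frac{-a}{\sqrt{1+\lambda}}\right).
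$$

Hence $c_\lambda a_-^2-C\le\psi_\lambda(a)\le-\log\Phi(a)\le C(1+a^2)$ for $\lambda>0$. In particular the risks defining $R$, $\kappa$ and $R_\infty$ are continuous on $L^2$. They can be approached by continuous functions, and so by uniformly bounded members of $\mathcal G_T$.

**Lemma B.3.** We have $R(\lambda)\le\min\{\kappa\theta(\lambda),R_\infty\}$. Moreover $R(\lambda)/\theta(\lambda)\to\kappa$ as $\lambda\to0$, and $R(\lambda)\to R_\infty$ as $\lambda\to\infty$. The function

$$
\Gamma(\rho,\tau)=\inf_{\lambda>0}\frac{\rho\theta(\lambda)+\tau}{R(\lambda)}
$$

is continuous on $[0,\infty)^2$. It is at least $\rho/\kappa+\tau/R_\infty$, with equality on the axes.

*Proof.* The bound $R\le R_\infty$ is immediate. Put $W=(Z-a)_+$ and $\theta=\theta(\lambda)$. The substitution $z\mapsto z-(1-e^{-\theta})(z-a)_+$ gives

$$
e^{-\psi_\lambda(a)}=E\exp\{(1-e^{-\theta})aW-\theta1_{\{Z>a\}}\}.
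$$

By Jensen's inequality, $\psi_\lambda(a)\le\theta P(Z>a)-(1-e^{-\theta})aEW$.

Take $a=Yu(X)$, replacing $u$ by its real multiple that minimises $EW^2$. Then $E(aW)=0$ and $EW^2=E(WZ)=P(Z>a)$. This proves $R\le\kappa\theta$.

The two limits follow from Lemma B.2, since $\psi_\lambda(a)/\theta(\lambda)\to E(Z-a)_+^2$ at zero and $\psi_\lambda(a)\to-\log\Phi(a)$ at infinity. Also $R(\lambda)\ge\pi_0\psi_\lambda(0)>0$. Finally, $\Gamma$ is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because it is monotone and homogeneous. ∎

Taking $u=0$ shows that $\kappa\le1/2$ and $R_\infty\le\log2$.

For a set $J$ of null covariates, let $\mathcal L_J$ be the Euclidean space of functions $v=\sum_{j\in J}v_j(x_j)$ whose components are mean zero splines. Put $\mathcal L=\bigcup_{|J|\le q}\mathcal L_J$. Let $G_1,\dots,G_n$ be independent standard Gaussian vectors in $\mathcal L_{T^c}$, independent of the data, and write $G_i(v)=\langle G_i,v\rangle$. The next two lemmas assume

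$$
qK+\log\binom pq=O(n).\tag{2}
$$

**Lemma B.4.** For each $t>0$ there is $\delta>0$ such that, with probability at least $1-e^{-n}$,

$$
\sup_{v\in\mathcal L,\ \|v\|\le\delta}P_n\min(1,|v|)\le t .
$$

The same holds with $G_i(v)$ in place of $v(X_i)$.

*Proof.* For one space $\mathcal L_J$, symmetrisation and contraction bound the expected supremum by $\delta(1+4\sqrt{qm/n})\le C\delta$. By (F5), the supremum exceeds $t$ with probability at most $(eC\delta/t)^{tn}$. For small $\delta$ this survives a union bound over the at most $\binom pq$ maximal sets $J$. ∎

**Lemma B.5.** Fix a Lipschitz function $\varphi:\mathbb R\to[0,1]$. Let $\mathcal V\subset\mathcal L$ be nonempty, with $\|v\|\le C$ and $\max_j\|v_j\|_\infty\le\eta$ for all $v\in\mathcal V$. Let $u$ be a deterministic additive function whose null components vanish outside sets $E_j\subset[0,1]$. If $\eta^2(1+\sum_j|E_j|)\to0$, then

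$$
E\inf_{v\in\mathcal V}P_n\varphi(Y(u+v))-E\inf_{v\in\mathcal V}\frac1n\sum_i\varphi(Y_iu(X_i)+G_i(v))\to0 .
$$

*Proof.* Take a net in each $\mathcal V\cap\mathcal L_J$. By Lemma B.4, we may replace $\mathcal V$ by a subset of size $e^{O(n)}$ at an arbitrarily small cost. Next replace the minimum by $-(bn)^{-1}\log\sum_v\exp(-b\sum_i\varphi)$, at a cost $O(1/b)$.

Exchange the $n$ terms for their Gaussian versions one at a time. Each exchange costs $(bn)^{-1}$ times the change in $E\log\langle e^{-b\varphi}\rangle$. Here $\langle\cdot\rangle$ is an average over $v$ whose weights are independent of the exchanged term. Approximate the logarithm uniformly on $[e^{-b},1]$ by a polynomial. It then suffices to show that, for fixed $k$ and uniformly in $v^1,\dots,v^k\in\mathcal V$,

$$
E\prod_{a\le k}e^{-b\varphi(Yu(X)+Yv^a(X))}-E\prod_{a\le k}e^{-b\varphi(Yu(X)+G_1(v^a))}\to0.\tag{3}
$$

For null $j$, take independent uniform variables $\xi_j$ and $X_j'$. Set $X_j=X_j'$ if both lie outside $E_j$, and $X_j=\xi_j$ otherwise. Then $X_j$ is uniform and $u_j(X_j)=u_j(\xi_j)$, so $X'$ is independent of $(Y,u(X))$. Moreover

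$$
E(v(X)-v(X'))^2\le8\eta^2\sum_j|E_j|\to0 .
$$

By Lindeberg's theorem, the bounded Lipschitz distance between the laws of $(v^a(X'))_a$ and $(G_1(v^a))_a$ tends to zero uniformly. The Gaussian law is symmetric, which absorbs the factor $Y$ and proves (3). ∎

**Lemma B.6.** For $a\in\mathbb R^n$ and $\lambda>0$,

$$
P(a+G\beta\ge0\text{ for some }\|\beta\|=1)\le\exp\Big\{\frac\lambda2+D\theta(\lambda)-\sum_i\psi_\lambda(a_i)\Big\}.
$$

*Proof.* Let $w$ range over the nonnegative unit vectors. Put

$$
W=\min_{\|\beta\|=1}\max_w\{-w^\top(a+G\beta)\},\qquad d=\max_ww^\top(g-a).
$$

The event is $\{W\le0\}$. The function $d$ is convex and 1-Lipschitz, and $d_+=\|(g-a)_+\|$. Thus $Ee^{-\lambda d_+^2/2}=\exp\{-\sum_i\psi_\lambda(a_i)\}$. If $Ed\le0$, then $Ed_+^2\le1$ and the asserted bound is at least one. So assume $Ed>0$.

For $t\ge0$, (F1) gives $e^{t^2/2}P(W\le0)\le Ee^{-td}\,Ee^{t\|g'\|}$. Since

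$$
t\|g'\|\le\frac{t^2(1+\lambda)}{2\lambda}+\frac{\lambda\|g'\|^2}{2(1+\lambda)},
$$

we obtain $P(W\le0)\le e^{D\theta(\lambda)}e^{t^2/(2\lambda)}Ee^{-td}$.

Let $E_t$ denote expectation after tilting by $e^{-td}$. As $E_td$ is continuous and nonincreasing in $t$, some $t>0$ solves $t=\lambda E_td$. By (F2) and Jensen's inequality,

$$
Ee^{-\lambda d^2/2}=e^{t^2/(2\lambda)}Ee^{-td}\;E_te^{-\lambda(d-t/\lambda)^2/2}\ge e^{-\lambda/2}e^{t^2/(2\lambda)}Ee^{-td}.
$$

The bound $d^2\ge d_+^2$ finishes the proof. ∎

**Lemma B.7.** Let $D/n\to\rho\in(0,1)$ and $0\le\tau<\infty$. Suppose that $\rho>\kappa$, or that $R(\lambda)<\rho\theta(\lambda)+\tau$ for all $\lambda\ge0$. There are constants $\gamma,r>0$ and a set $\mathcal U\subset\mathcal G_T$, the convex hull of boundedly many uniformly bounded functions, with the following property. The function

$$
F(G)=\min_{u\in\mathcal U,\ \|\beta\|\le r}\big\|\big((4\gamma-Y_iu(X_i)-(G\beta)_i)_+\big)_{i\le n}\big\|
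$$

whp satisfies $P(F(G)=0\mid\text{data})\ge e^{-\tau n-o(n)}$.

*Proof.* We take $0\in\mathcal U$ and $4\gamma\le1$. In the first case, choose $\gamma$ and a member $u$ with $E(Z+4\gamma-Yu)_+^2\le\rho-c$. In the second case, compactness of $\{\lambda:\theta(\lambda)\le3/\rho\}$ gives $\gamma$ and finitely many functions $u$ such that, on that set,

$$
\min_uE\psi_\lambda(Yu-4\gamma)\le\rho\theta(\lambda)+\tau-c .
$$

The empirical versions hold whp with $c/2$. The convergence is uniform in $\lambda$ by monotonicity. Condition on such data.

Let $\mathcal K$ be the compact convex set of $y\in\mathbb R^n$ with $\|y\|\le M\sqrt n$ such that, for some $u\in\mathcal U$, $y_i+Y_iu(X_i)\ge4\gamma$ for all $i$. If $0\in\mathcal K$, then $F=0$. Otherwise apply (F3) to $\mathcal C=\mathbb R_+\mathcal K$, and put $d=\operatorname{dist}(g,\mathcal C)$.

Take $M$ large. On $\{\|g\|\le M\sqrt n/2\}$, which fails with probability at most $8^{-n}$, we have $d\le\|(4\gamma-Yu-g)_+\|$ for all $u\in\mathcal U$. Since $\Phi(-1)>1/7$, for all $\theta=\theta(\lambda)$ and large $n$,

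$$
Ee^{-\theta V}=Ee^{-\lambda d^2/2}\ge\tfrac12\max_{u\in\mathcal U}\exp\Big\{-\sum_i\psi_\lambda(Y_iu(X_i)-4\gamma)\Big\}\ge e^{-2n}.\tag{4}
$$

Tilt by $e^{-\lambda d^2/2}$ and write $E_\theta$ for the new expectation. Then $V$ is tilted by $e^{-\theta V}$, and $(1+\lambda)d^2$ has law $\chi^2_V$. By (F2),

$$
\operatorname{Var}_\theta V\le(1+\lambda)^2\operatorname{Var}_\theta(d^2)\le4(1+\lambda)^2E_\theta d^2\le4(1+\lambda)n .
$$

If $EV\le D-n^{2/3}$, then $P(V\le D-1)\to1$. This covers the first case, because $EV=Ed^2$ and $d\le\|g\|$.

Otherwise, convexity of $\log Ee^{-\theta V}$ and (4) give $E_\theta V\le2n/\theta$. So $E_\theta V=D-n^{2/3}$ for some $\theta\le3/\rho$. Chebyshev's inequality under this tilt gives

$$
P(V\le D-1)\ge e^{\theta D-o(n)}Ee^{-\theta V}\ge e^{-\min(\tau,2)n-o(n)} .
$$

With at least this probability, $G\beta\in\mathcal K$ for some $\beta$. By (F7), for a large constant $r$, the event that such a $\beta$ has $\|\beta\|>r$ has probability at most $e^{-3n}$. ∎

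**Lemma B.8.** Let $\mathcal E_0\subset\mathcal E$ be events determined by independent coordinates $\omega_1,\dots,\omega_q$. Suppose that on $\mathcal E_0$ we have $P(\mathcal E\mid\omega_S)\le b_SP(\mathcal E)$ for every $S\subset\{1,\dots,q\}$. Draw $N$ independent candidates for each coordinate. Some choice of one candidate per coordinate lies in $\mathcal E_0$ with probability at least

$$
P(\mathcal E_0\mid\mathcal E)\Big/\sum_Sb_SN^{-|S|}.
$$

*Proof.* Let $W$ count the successful choices, so that $EW=N^qP(\mathcal E_0)$. Two choices that agree exactly on $S$ both succeed with probability at most $P(\mathcal E_0)b_SP(\mathcal E)$. There are at most $N^{2q-|S|}$ such pairs. Now use $P(W>0)\ge(EW)^2/EW^2$. ∎

**Lemma B.9.** In the setting of Lemma B.7, let $D=q(m-1)$ with $q\to\infty$. Take $q$ disjoint pools of $N$ null covariates, with $q\log N/n\to\tau$. Let $\mathcal V$ consist of the $v\in\mathcal L$ that use only these pools, use at most one covariate from each, and satisfy $\|v\|\le r+1$ and $\max_j\|v_j\|_\infty\le2q^{-1/4}$. Then

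$$
\min_{u\in\mathcal U,\ v\in\mathcal V}\big\|\big((4\gamma-Y_iu(X_i)-G_i(v))_+\big)_{i\le n}\big\|=o_P(\sqrt n).\tag{5}
$$

*Proof.* Condition on data for which Lemma B.7 holds. In orthonormal coordinates, a choice of covariates gives a Gaussian matrix $G$ with $q$ blocks of columns. The function $F$ is $r$-Lipschitz in the Frobenius norm, and $F(GO)=F(G)$ for $O\in SO(D)$.

By Helly's theorem we may assume that $-n^{-1}\log P(F\le t\sqrt n)\to I(t)\le\tau$ for all $t>0$. Fix a small continuity point $t$ and write $I=I(t)$. For large $M$, the rotation invariant event

$$
\mathcal E=\{F\le t\sqrt n,\ \|G\|_{\rm op}\le M\sqrt n\}
$$

has probability $e^{-nI+o(n)}$. Fix $\delta>0$. For a set $S$ of blocks, put

$$
b_S=e^{n(I|S|/q+\delta)},\qquad Q_S=\{G_S:\ P(\mathcal E\mid G_S)>b_SP(\mathcal E)\}.
$$

*Overlaps.* We claim that $\max_SP(G_S\in Q_S\mid\mathcal E)\le4^{-q}$ for large $n$. Suppose that $S$ violates this bound. It is a proper subset, since $Q_S$ is empty for the full set. Let $\mathcal E'$ consist of the $G\in\mathcal E$ for which $\{O:(GO)_S\in Q_S\}$ has Haar measure at least $4^{-q}/2$. This event is rotation invariant and $P(\mathcal E'\mid\mathcal E)\ge4^{-q}/2$. As $q=o(n)$, we have $P(\mathcal E')=e^{-nI+o(n)}$.

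Let $Q_S^+$ be the neighbourhood of $Q_S$ of radius $M\sqrt nK^{-1/4}$. Since $DK^{-1/2}/q\to\infty$, (F6) gives $P(G_S\in Q_S^+\mid\mathcal E')\to1$. On $Q_S^+$, the Lipschitz property gives

$$
P\big(F\le(t+o(1))\sqrt n\mid G_S\big)>b_SP(\mathcal E).
$$

Markov's inequality and continuity at $t$ now give $P(G_S\in Q_S^+)\le e^{o(n)}/b_S$. Hence the law of $G_S$ given $\mathcal E'$ has relative entropy at least $\log b_S-o(n)$ with respect to its unconditional law.

By rotation invariance, this relative entropy depends only on $|S|$. So (F4) bounds it by

$$
(|S|/q)\log\{1/P(\mathcal E')\}=\log b_S-\delta n+o(n).
$$

This contradiction proves the claim.

*Small components.* Given $\mathcal E$, the matrices $G$ and $GO$ have the same law for an independent Haar $O$. If $\beta$ attains $F(G)$, then $O^\top\beta$ attains $F(GO)$ and has a uniform direction. By Lemma B.1, the B-spline coefficients of the corresponding function have fourth moments $O(K^2/D^2)=O(q^{-2})$.

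Delete the coefficients exceeding $q^{-1/4}$ in modulus, and recentre each component. The expected squared norm of the change is at most $CK^{-1}qm\,q^{-2}q^{1/2}\to0$. Since $\|G\|_{\rm op}\le M\sqrt n$, with conditional probability tending to one some $u\in\mathcal U$ and some $v\in\mathcal V$ on these covariates give the value at most $2t\sqrt n$ in (5).

*Conclusion.* Let $\mathcal E_0$ be the part of $\mathcal E$ on which this holds and $G_S\notin Q_S$ for all $S$. Then $P(\mathcal E_0\mid\mathcal E)\to1$, and $\sum_Sb_SN^{-|S|}\le2^qe^{\delta n+o(n)}$. By Lemma B.8, the minimum in (5) is at most $2t\sqrt n$ with probability at least $e^{-\delta n-o(n)}$.

That minimum is an $(r+1)$-Lipschitz function of all the Gaussian variables. For small $\delta$, Gaussian concentration shows that it is at most $3t\sqrt n$ whp. Finally let $t\to0$. ∎

**Lemma B.10.** Fix $\gamma,C_0>0$. Let $J$ consist of $q_0$ null covariates, where $n\le C_0q_0K$ and $\log n\le C_0q_0$. Put

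$$
\Lambda=\max(2,10C_0/\gamma),\qquad\Psi(b)=\frac1n\sum_ie^{\Lambda|b_i|}1_{\{b_i\ne0\}} .
$$

If $b\in\mathbb R^n$ is independent of these covariates and $\Psi(b)\to0$ in probability, then whp some $f\in\mathcal G_J$ has $\max_i|f(X_i)-b_i|\le2\gamma$.

*Proof.* Let $c_k$ equal one on the support of $B_k$ and be constant elsewhere, with $\int c_k=0$. The kernel $H(x,x')=\sum_kB_k(x)c_k(x')$ satisfies

$$
H(x,x)=1,\qquad|H|\le1,\qquad\int H(x,x')\,dx'=0,\qquad\int H(x,x')^2dx'\le2l/K .
$$

One round uses $q'$ fresh covariates to form $f(x)=(q')^{-1}\sum_j\sum_{i'}b_{i'}H(x_j,X_{i'j})$. Then $f(X_i)=b_i+\xi_i$. Given $b$ and $X_i$, the error $\xi_i$ is a sum of independent centred variables. For $\Lambda\le\zeta\le\Lambda q'/2$, the inequality $e^x\le1+x+x^2e^{|x|}/2$ gives

$$
\log E(e^{\pm\zeta\xi_i}\mid b)\le\frac{l\zeta^2}{q'K}\sum_{i'}b_{i'}^2e^{\zeta|b_{i'}|/q'}\le lC_0\zeta^2\frac{q_0}{q'}\Psi(b).
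$$

For a tolerance $\delta$, let the next target be $b_i'=-\xi_i1_{\{|\xi_i|>\delta\}}$. Then $|b_i-f(X_i)-b_i'|\le\delta$, and

$$
E(\Psi(b')\mid b)\le2\exp\{-(\zeta-\Lambda)\delta+lC_0\zeta^2(q_0/q')\Psi(b)\}.\tag{6}
$$

Fix $\zeta_0\ge\Lambda$. In rounds $t=1,\dots,\lfloor\frac14\log_2q_0\rfloor$, take

$$
q'=\lfloor2^{-t-1}q_0\rfloor,\qquad\delta=2^{-t}\gamma,\qquad\zeta=4^t\zeta_0 .
$$

These choices are admissible for large $n$. If $\Psi\le32^{-t}\zeta_0^{-2}$ before round $t$, the right side of (6) is at most $C\exp(-2^{t-1}\zeta_0\gamma)$. By Markov's inequality, this condition fails at some round with probability at most

$$
o(1)+C\zeta_0^2\sum_{t\ge1}32^{t+1}e^{-2^{t-1}\zeta_0\gamma},
$$

which is arbitrarily small for large $\zeta_0$. The same bound shows that $\Psi\le q_0^{-2}$ after these rounds, outside a further event of probability $o(1)$.

In a last round take $q'=\lfloor q_0/2\rfloor$, $\delta=\gamma$ and $\zeta=\Lambda q'/2$. The right side of (6) is then at most $Ce^{-\Lambda\gamma q_0/5}\le Cn^{-2}$. As $\Psi(b')\ge1/n$ unless $b'=0$, the final target vanishes whp. The rounds use at most $q_0$ covariates, and the tolerances sum to at most $2\gamma$. ∎

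### Proof of Theorem 3.1

*Part (i).* According to which term attains $n_{\rm loc}$, choose a label $y$ and a family of B-spline supports as follows.

1. For a suitable $j\in T$, take at least $cK$ disjoint supports on which $P(Y=y\mid X_j=x)\le(1+\epsilon/2)\pi_1$.
2. With $y$ the rarer label, take $\lfloor K/l\rfloor$ disjoint supports in each null covariate.
3. With $y$ the rarer label, take the support $[0,1/K]$ of $B_1$ in each null covariate.

If $p$ is bounded or $n\le K$, use the first family. This is possible for bounded $p$ because $\pi_1\le\pi_2$.

Condition on the labels, of which $(1+o(1))nP(Y=y)$ equal $y$. Let $\mu$ be the expected number of supports containing no observation labelled $y$. In the three cases $\mu$ is at least $K^c$, $(pK)^c$ and $p^c$, so $\mu\to\infty$. If $n\le K$, then $\mu\ge cK$. The indicators of these events are pairwise nonpositively correlated, so whp at least $\mu/2$ of them occur.

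The observations labelled $-y$ are independent of these events. Each falls in the union of the resulting supports with probability at least $c\min(1,\mu/K)$. Since $n\min(1,\mu/K)\to\infty$, whp one of them does. The corresponding function $-yB_k(x_j)$ is as required.

*Part (ii).* Let $h=\sum_jh_j\ne0$ have $P(h\ne0)\le c_0\le1/50$. Apply (F9) to $h_j(X_j)-h_j(X_j')$, where $X'$ is an independent copy of $X$. It gives a point $x^0$ such that the functions $f_j=h_j-h_j(x_j^0)$ vanish simultaneously with probability at least $1-4c_0$. Hence $h=\sum_jf_j$, and

$$
\sum_jP(f_j\ne0)\le-\log(1-4c_0)\le5c_0 .
$$

Let $W$ be the set of pairs $(j,I)$, with $I$ a knot interval on which $f_j\not\equiv0$. Then $1\le|W|\le5c_0K$. For each $j$ these intervals form a union of B-spline supports. So every maximal run of consecutive intervals either has length at least $l$ or touches $0$ or $1$.

Cut each interval into $L$ equal open pieces. On at least $L-l$ of them, $f_j$ has a constant nonzero sign. If $h$ separates, no observation can lie in such a piece, carry the opposite label, and have no other coordinate in an interval of $W$.

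These forbidden events are disjoint. Each has probability at least $(\pi_{(j)}-5c_0)/(KL)$, where $\pi_{(j)}=\pi_1$ for $j\in T$ and $\pi_{(j)}=\pi_2$ otherwise. Choose $L$ large and $c_0$ small, and put

$$
z_j=3^L\exp\Big\{-\frac{\pi_{(j)}n}{(1+\epsilon/2)K}\Big\}.
$$

The factor $3^L$ counts the sign patterns on one interval. Summing over collections of runs bounds the probability that such an $h$ separates by

$$
\sum_{W\ne\emptyset}\prod_{(j,I)\in W}z_j\le\exp\Big\{\sum_j\frac{Kz_j^l+2z_j}{1-z_j}\Big\}-1 .
$$

This tends to zero because $n\ge(1+\epsilon)n_{\rm loc}$. ∎

### Proof of Theorem 3.2

Let $qK/n\to\rho$ and $q\log(p/q)/n\to\tau$ in $[0,\infty]$. The hypothesis $n_{\rm loc}=O(n)$ gives $n/K\ge c\log K$, and hence $n/K\ge c\log n$.

*Part (i).* We have

$$
R(\lambda)\le(1-\epsilon)\{\rho\theta(\lambda)+\tau\}\qquad\text{for all }\lambda>0.\tag{7}
$$

**The case $\rho>0$.** If $\rho>\kappa$, take $q_1\sim\rho_1n/K$ pools of size one, where $\kappa<\rho_1<\min(\rho,1)$. If $\rho\le\kappa$, then (7) and Lemma B.3 force $\tau>0$. In that case take $q_1\sim(1-\epsilon/2)q$ pools of size $N\le p/(2q)$, with

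$$
q_1\log N/n\to\min\{(1-\epsilon/2)\tau,1\}.
$$

Since $R\le\log2$, Lemmas B.7 and B.9 apply to these pools in both cases, with $q_1$ in place of $q$. Reserve $q_0\asymp n/K$ further null covariates, with $s+q_1+q_0\le q$. Discard all remaining null covariates, so that (2) holds.

Let $\varphi$ equal $1$ on $(-\infty,3\gamma]$, equal $0$ on $[4\gamma,\infty)$, and be linear in between. By (5), the Gaussian empirical $\varphi$-risk, minimised over $\mathcal U\times\mathcal V$, tends to zero in probability. The set $\mathcal U$ has sup norm nets of bounded size. For each $u$, the minimum over $v$ concentrates by bounded differences. So there is a deterministic $u=u_n\in\mathcal U$ for which the expected minimum tends to zero. Lemma B.5 then gives

$$
E\inf_{v\in\mathcal V}P_n\varphi(Y(u+v))\to0 .
$$

Take an ordered finite $1/n$-net of $\mathcal V$ in the sup norm, and let $\hat v$ be its first minimiser of this empirical risk. Put

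$$
e_i=\big(3\gamma-Y_i(u+\hat v)(X_i)\big)_+ .
$$

Then $n^{-1}\sum_iP(e_i>0)\to0$.

If $e_i>0$, the $i$th loss at $\hat v$ takes its largest possible value. Therefore $\hat v$ is also the first minimiser after observation $i$ is deleted, and the latter minimiser is independent of that observation. Consequently, for fixed $\Lambda$,

$$
E\,e^{2\Lambda e_i}1_{\{e_i>0\}}\le\sup_{v\in\mathcal V}E\,e^{2\Lambda(3\gamma+\|u\|_\infty+|v(X)|)}\le C .
$$

The last bound holds because $v(X)$ is a sum of independent, centred, uniformly bounded terms with bounded total variance. By Cauchy–Schwarz, $E\Psi(e)\to0$.

Apply Lemma B.10 to $b_i=Y_ie_i$ on the reserved covariates. Whp the resulting $f$ satisfies $Y_i(u+\hat v+f)(X_i)\ge\gamma$ for all $i$.

**The case $\rho=0$.** Now (7) gives $\tau>R_\infty$. Also $q\ge cK\to\infty$, because $K\log p=O(n)$, and $n/(q\log n)\to\infty$ by Assumption 3.

Choose $R_\infty<\tau_1<\tau_2<\tau$ and a uniformly bounded $u\in\mathcal G_T$ with $E\{-\log\Phi(Yu)\}\le\tau_1-c$. Let $w$ be a spline with $\int w=0$, $\int w^2=1$ and $|w|\le2$. Form $q_1=q-s$ pools of size $N=\lfloor(p-s)/q\rfloor$, and condition on the labels and the covariates in $T$.

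For $q_1$ null covariates, let $\mathcal E$ be the event that $u+q_1^{-1/2}\sum_jw(x_j)$ separates completely. Then $P(\mathcal E)=\prod_ip_i$, where $p_i=\Phi(Y_iu(X_i))+o(1)\ge c$ uniformly in $i$. Whp $\sum_i\log(1/p_i)\le\tau_1n$.

Given $\mathcal E$, the observations remain independent, and each has exchangeable null coordinates. For a set $S$ of these covariates,

$$
L_S:=\frac{P(\mathcal E\mid X_S)}{P(\mathcal E)}=\prod_if_{iS},
$$

where $f_{iS}\le1/c$ is the conditional density of the coordinates $S$ of observation $i$. By (F4),

$$
\sum_i\int f_{iS}\log f_{iS}\le\tau_1n|S|/q_1.\tag{8}
$$

For $0\le f\le1/c$ and $t>0$, comparison of second derivatives gives

$$
f^{1+t}-1-(1+t)(f-1)\le t(1+t)c^{-t}(f\log f-f+1).
$$

Thus $E(L_S^t\mid\mathcal E)\le\exp\{t(1+t)c^{-t}\tau_1n|S|/q_1\}$. Put $b_S=e^{\tau_2n|S|/q_1}$ and take $t$ small. Markov's inequality gives

$$
P(L_S>b_S\text{ for some }S\mid\mathcal E)\le(1+e^{-c'n/q_1})^{q_1}-1\to0 .
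$$

Finally $\sum_Sb_SN^{-|S|}=(1+e^{\tau_2n/q_1}/N)^{q_1}\to1$, and Lemma B.8 completes part (i).

*Part (ii).* By Lemma B.3, (2) holds and $\Gamma(\rho,\tau)<1$. Fix $\lambda>0$ with $\rho\theta(\lambda)+\tau<R(\lambda)$. We may assume $c_0\le1/50$. Put $\varphi(x)=\min(1,x_-)$, so that a separating $h$ has $P_n\varphi(Yh)=0$.

**Step 1: decomposition.** Let $h\in\mathcal G_{T\cup J}$, where $J$ is a set of at most $q$ null covariates, and suppose that $P(h\ne0)>c_0$. Rescale $h$ so that

$$
P(|h|>1)\le c_0\le P(|h|\ge1).
$$

For $|t|\le1$ we have $E\cos(th)\ge0.98\cos1-0.02>1/2$. By independence, $\sum_j(1-|Ee^{ith_j}|^2)\le\log4$. Integrate over $t\in[0,1]$ and use $1-(\sin x)/x\ge\min(x^2,1)/7$. This gives

$$
\sum_jE\min\{(h_j(X_j)-h_j(X_j'))^2,1\}\le10 .
$$

After suitable constants are moved into $\mathcal G_T$, Lemma B.1 shows that the coefficients of the null components satisfy $\sum_{j,k}\min(\beta_{jk}^2,1)\le CK$.

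Let the integer $\omega$ tend to infinity slowly. Put $S(\eta)=\{(j,k):j\in J,\ |\beta_{jk}|>\eta\}$. The sum of $\eta^2|S(\eta)|$ over dyadic $\eta\le1$ is at most $CK$. So for some $\eta=2^{-a}$ with $\omega<a\le2\omega$, the set $S=S(\eta)$ satisfies

$$
\eta^2|S|\le CK/\omega,\qquad|S|\le16^\omega K.\tag{9}
$$

Let $v\in\mathcal L$ be the centred sum of the null terms outside $S$. Then $h=u+v$, where $\max_j\|v_j\|_\infty\le2\eta$ and

$$
u\in\mathcal U_S:=\mathcal G_T+\operatorname{span}\{B_k(x_j):(j,k)\in S\}.
$$

For $\omega$ growing slowly enough, $\dim\mathcal U_S=o(n)$ and only $e^{o(n)}$ pairs $(\eta,S)$ occur. Indeed, if $\tau=0$, there are $e^{o(n)}$ sets $J$, and $S$ selects $o(n)$ of the $O(n)$ coefficients in $J$. If $K=o(q)$, then $K\log p=o(n)$, and there are at most $\exp\{C16^\omega K\log(2p)\}$ sets $S$.

Fix $M\ge1$, and write $[u]$ for $u$ clipped at $\pm(M+1)$. By (F8), Dudley's bound, bounded differences and a union bound,

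$$
\max_S\sup_{u,u'\in\mathcal U_S}\Big\{\big|(P_n-P)\varphi(Yu)\big|+\big|(P_n-P)|[u]-[u']|\big|\Big\}=o_P(1).\tag{10}
$$

**Step 2: small $v$.** The normalisation gives $E\varphi(Yh)\ge\pi_0c_0$. If $\|v\|\le\sigma$, then by (10), uniformly in $h$,

$$
P_n\varphi(Yh)\ge\pi_0c_0-\sigma-P_n\min(1,|v|)-o_P(1).
$$

By Lemma B.4, for a small constant $\sigma$, whp no such $h$ separates.

In the remaining case divide $h$ by $\|v\|$. Then still $u\in\mathcal U_S$, and $v$ belongs to

$$
\mathcal V_\eta=\{v\in\mathcal L:\ \|v\|=1,\ \max_j\|v_j\|_\infty\le2\eta/\sigma\}.
$$

**Step 3: fixed $u$.** By Lemma B.2 there are $c,M_1>0$ and $\gamma\in(0,1]$ such that every additive function $u$ satisfies

$$
E\min\{\psi_\lambda(Yu+\gamma),M_1\}\ge\rho\theta(\lambda)+\tau+2c .
$$

For deterministic $u$, the empirical mean is at least $\rho\theta(\lambda)+\tau+c$ with probability $1-o(1)$, where the $o(1)$ does not depend on $u$. Condition on such data.

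Apply Lemma B.6 with $a_i=Y_iu(X_i)+\gamma$, to each maximal $J$ and each set of at least $(1-\delta)n$ observations. The sum of the resulting bounds is at most

$$
\exp\{n(-c+\delta M_1+\delta\log(e/\delta))+o(n)\},
$$

which tends to zero for small $\delta$. So whp every unit vector $v\in\mathcal L$ has $Y_iu(X_i)+G_i(v)<-\gamma$ for at least $\delta n$ indices. Its Gaussian empirical $\varphi$-risk is then at least $4c_1:=\gamma\delta$.

For $u\in\mathcal U_S$ we have $\sum_j|E_j|\le l|S|/K$, so (9) verifies the condition of Lemma B.5. That lemma holds for arbitrary sequences, and hence uniformly in $(\eta,S,u)$. Together with bounded differences it gives

$$
P\Big(\inf_{v\in\mathcal V_\eta}P_n\varphi(Y(u+v))<3c_1\Big)\le e^{-c_1^2n}.\tag{11}
$$

**Step 4: all $u$.** By Lemma B.4, choose $M$ so that whp $P_n\min(1,|v|/M)\le c_1$ for all unit $v\in\mathcal L$. By (F8), each $\mathcal U_S$ has a subset of size $e^{o(n)}$ that is $c_1$-dense for the distance $E|[u]-[u']|$. By (11), whp the infimum there is at least $3c_1$ for all $(\eta,S)$ and all $u'$ in these subsets.

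Where $|v|\le M$, clipping $u$ does not change $\varphi(Y(u+v))$. Therefore

$$
|\varphi(Y(u+v))-\varphi(Y(u'+v))|\le|[u]-[u']|+\min(1,|v|/M).
$$

With (10), this gives $P_n\varphi(Yh)\ge c_1-o_P(1)$ uniformly over the remaining $h$. Whp none of them separates. ∎

### Proof of Theorem 3.3

For (i), use Theorem 3.1(i) if $n\le(1-\epsilon)n_{\rm loc}$, and Theorem 3.2(i) otherwise.

For (ii), we have $n\ge c\{qK+q\log(p/q)+K\log p\}$. So each of $q=o(K)$, $\log(p/q)=o(K)$ and $n/n^*\to\infty$ implies $q\log(p/q)=o(n)$. The only other case is $K=o(q)$. Theorem 3.2(ii) therefore applies, and with Theorem 3.1(ii) it excludes every separating function. ∎

### Proof of Corollary 4.1

We have $q^*=n/\Gamma(K,\log p)\asymp n/(K+\log p)$. Hence $K=o(q^*)$, $q^*=o(p)$ and $n_{\rm loc}=o(n)$. For $q\sim(1\pm\epsilon)q^*$ we have $\log q=o(K)$. Continuity and homogeneity of $\Gamma$ give

$$
n_{\rm glob}=q\,\Gamma(K,\log(p/q))\sim(1\pm\epsilon)n .
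$$

Now apply Theorem 3.3. ∎

### Proof of Remark 3.3

By Theorem 3.1(i) we may assume $n\asymp K\log p$. Repeat the case $\rho=0$ of Theorem 3.2(i) with an even $q_1\sim q$ and $h=\sum_j(-1)^jB_1(x_j)$. Take $\mathcal E=\{Y_ih(X_i)\ge0\text{ for all }i\}$. By symmetry all $p_i$ are equal, and

$$
p_i\ge\tfrac12\{1+(1-1/K)^{q_1}\}\to\tfrac12(1+e^{-\alpha}).
$$

Consider the sum of $\int f_{iS}\log f_{iS}$ over one observation of each label. It is invariant under permuting covariates of equal sign and under exchanging the two sign classes. These operations act transitively on the covariates, so (F4) bounds the sum by $2(|S|/q_1)\log(1/p_i)$.

Each label occurs $(1/2+o(1))n$ times. Thus (8) holds for every $\tau_1>\log\{2/(1+e^{-\alpha})\}$, and the rest of the argument is unchanged. Given $\mathcal E$, whp $h$ is nonzero at some observation. Including this in the event $\mathcal E_0$ of Lemma B.8 shows that the selected model has no MLE. ∎
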